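# On the existence of a first-order bias in nonparametric functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=r(\mathcal X)+\varepsilon$ with a functional covariate $\mathcal X$, the bias of the kernel estimator with bandwidth $h$ is usually expanded as a multiple of $h$. The theory of the bootstrap assumes that the coefficient is non-zero on a neighbourhood of the curve of interest. We ask how large the bias can be, with a constant sign, on a neighbourhood. For the uniform kernel and a Hilbertian semi-metric, the answer is an integral test. If $\omega$ is nondecreasing and $\int_0 h\,dh/\omega(h)<\infty$, no covariate law and no locally bounded $r$ give a bias of at least $\omega(h)$, for all small $h$, on a nonempty open part of the support. If the integral diverges and $\omega$ satisfies two monotonicity conditions, some linear model does. Thus $h^2\log(1/h)$ is possible, whereas $h^2\log^2(1/h)$ and $h$ are not. For the supremum norm the order $h$ is possible, but in any separable semi-metric space it forces the small ball probabilities to vary by a factor $e^{c/h}$ between curves. As a consequence, the conditions under which Ferraty, Van Keilegom and Vieu (2008) validated the bootstrap are mutually incompatible.

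**Key words:** Bias, bootstrap, functional data, Hilbert space, integral test, kernel estimator, small ball probability.

## 1 Introduction

Kernel smoothing is a basic tool for relating a scalar response to a curve (see Ferraty and Vieu, 2006). The underlying model is

$$Y=r(\mathcal X)+\varepsilon,\qquad E(\varepsilon|\mathcal X)=0, \tag{1.1}$$

where $\mathcal X$ takes its values in a space $\mathcal E$ with a semi-metric $d$. For a smooth model in $\mathbb R^p$, the bias is of order $h^2$ in the interior of the support, and the order $h$ appears only at the boundary.

The functional theory looks different. Ferraty, Mas and Vieu (2007) showed that the bias at a curve $\chi$ has a leading term proportional to $\varphi_\chi'(0)h$, where

$$\varphi_\chi(s)=E[\,r(\mathcal X)-r(\chi)\mid d(\mathcal X,\chi)=s\,],$$

and they assumed $\varphi_\chi'(0)\ne0$ in their central limit theorem. Ferraty, Van Keilegom and Vieu (2008), hereafter FVV, proposed to capture this term by the bootstrap. Their pilot estimator is evaluated at the neighbours of $\chi$, and they accordingly assume a non-zero coefficient on a whole neighbourhood. Krebs (2019) uses a condition of the same kind for dependent data and functional responses. Every curve near $\chi$ is thereby asked to behave like a boundary point. This seems plausible in infinite dimension, where compact sets have no interior. Can it actually happen?

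The closest earlier result that we know is due to Azaïs and Fort (2013), who showed that a common assumption on small ball probabilities forces the space to be finite-dimensional. It does not concern the bias. Mas (2012) and Chowdhury and Chaudhuri (2020) study the risk at one fixed curve, under structural assumptions on the model. In metric geometry, Minne and Tewodrose (2020) and Adamowicz, Kijowski and Soultanis (2022) study the deviation of ball averages from a function, with the normalization $h^2$ adopted as part of the definition.

Our purpose is to find which normalizations can occur on an open set. For Hilbertian semi-metrics we give a sharp answer. It requires no assumption on the law of $\mathcal X$, and only local boundedness of $r$. For general semi-metrics we prove an inequality that compares the bias with the variation of the small ball probabilities. These results concern the uniform kernel and biases of constant sign. Their consequences for $\varphi'_\chi(0)$ apply to all the kernels of FVV.

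The proofs regard the smoother as the transition operator of a reversible Markov chain. The principle that such a chain can drift quickly only towards regions of much larger mass comes from Varopoulos (1985) and Carne (1985). We also borrow exponential weights (Davies, 1992), comparison with the reversed chain (Peyre, 2008) and equilibrium potentials (see Lyons and Peres, 2016). The new ingredients are a dimension-free inequality for Gaussian kernels on a Hilbert space, a mixture of such kernels adapted to $\omega$, and a matching construction.

Section 2 defines the bias. Section 3 contains the main results and their consequences for the bootstrap. Two examples in Section 4 mark the limits of these results, and Section 5 lists some open questions. All proofs are in the Appendix.

## 2 Bias in functional regression

Throughout, $d$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality, and $(\mathcal E,d)$ is separable. We assume that balls are measurable and that $E|r(\mathcal X)|<\infty$. Let $\mu$ be the law of $\mathcal X$, let $B(x,h)$ be the closed ball, and put $F_x(h)=\mu(B(x,h))$. The support $S=\{x:F_x(h)>0\text{ for all }h>0\}$ has probability one.

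From an i.i.d. sample of size $n$, the operator $r$ is estimated by

$$\hat r_h(x)=\frac{\sum_{i=1}^nY_iK(d(\mathcal X_i,x)/h)}{\sum_{i=1}^nK(d(\mathcal X_i,x)/h)}.$$

For $x\in S$ we study

$$\Delta_h(x)=E[\,r(\mathcal X)-r(x)\mid d(\mathcal X,x)\le h\,]=E[\,\varphi_x(d(\mathcal X,x))\mid d(\mathcal X,x)\le h\,]. \tag{2.1}$$

When $K=1_{[0,1]}$, this is the exact bias of $\hat r_h(x)$ for every $n$, given that $B(x,h)$ contains at least one observation.

As in FVV, we write $\tau_{hx}(s)=F_x(hs)/F_x(h)$, we denote its limit as $h\to0$ by $\tau_{0x}(s)$ when it exists, and we set

$$M_{0x}=K(1)-\int_0^1(sK(s))'\tau_{0x}(s)\,ds.$$

## 3 Size of the bias on a neighbourhood

### 3.1 Assumptions

*Geometric condition:*

- **(H)** There is a map $\Phi$ from $\mathcal E$ into a Hilbert space such that $d(x,y)=\|\Phi(x)-\Phi(y)\|$.

This covers the $L^2$ distance, the $L^2$ distances between derivatives and the projection semi-metrics. It includes the semi-metrics used in the simulations of FVV.

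*Regularity conditions:* These are needed only in Subsection 3.3. Here $\chi\in S$ is fixed and $x$ ranges over $S$.

- **(R1)** $r$ is bounded near $\chi$.
- **(R2)** $\varphi_x(0)=0$ near $\chi$, and $\varphi_x(s)/s\to\varphi'_\chi(0)$ as $(x,s)\to(\chi,0^+)$.
- **(R3)** For some $C$, we have $C^{-1}\le F_x(h)/F_\chi(h)\le C$ for $(x,h)$ near $(\chi,0^+)$.
- **(R4)** For some $\kappa>0$, we have $E[d(\mathcal X,x)\mid d(\mathcal X,x)\le h]\ge\kappa h$ for $(x,h)$ near $(\chi,0^+)$.

The conditions of FVV include the following requirements, for some $0<\alpha\le1$.

- **(C1)** $r$ is continuous near $\chi$.
- **(C2)** Near $(\chi,0)$, $\varphi_x(0)=0$, the derivative $\varphi'_x(s)$ exists and is $\alpha$-Hölder in $(x,s)$, and $\varphi_x'(0)\neq0$.
- **(C3)** $F_x(h)/F_\chi(h)$ is $\alpha$-Hölder in $x$, uniformly for small $h$.
- **(C4)** $\tau_{hx}(s)\to\tau_{0x}(s)$ uniformly in $(x,s)$, $M_{0x}$ is $\alpha$-Hölder in $x$, and $M_{0\chi}>0$.
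- **(C5)** $K$ is supported on $[0,1]$, where it is continuously differentiable and nonincreasing, and $K(1)>0$.

**Proposition 3.1** *Conditions (C1)–(C5) imply (R1)–(R4), even if the clause $\varphi'_x(0)\ne0$ is deleted from (C2).*

### 3.2 Main results

Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing. We ask whether there can be $\chi\in S$ and $R,h_0>0$ such that

$$\Delta_h(x)\ge\omega(h)\quad\text{for all }x\in S\cap B(\chi,R)\text{ and all }0<h\le h_0. \tag{3.1}$$

A negative bias is covered by changing the sign of $r$.

**Theorem 3.2**

1. *Assume (H) and*
$$\int_0^1\frac{h\,dh}{\omega(h)}<\infty. \tag{3.2}$$
*Then, whatever the law of $\mathcal X$, (3.1) cannot hold if $r$ is bounded near $\chi$. If $r$ is continuous, then*
$$\liminf_{h\to0}\frac{\Delta_h(x)}{\omega(h)}\le0\le\limsup_{h\to0}\frac{\Delta_h(x)}{\omega(h)} \tag{3.3}$$
*for all $x\in S$ outside a set that is meagre in $S$.*

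2. *Suppose that the integral in (3.2) diverges, that $\omega(h)/h^2$ is nonincreasing and that $\omega(h)/h^{3/2}$ is nondecreasing. Then (3.1) holds for some compactly supported covariate in a separable Hilbert space and some continuous linear $r$.*

For example, the order $h^2\log(1/h)\{\log\log(1/h)\}^{q}$, with $q\ge0$, is attainable in a Hilbert space if and only if $q\le1$. No power $h^\beta$ with $\beta<2$ is attainable. The theorem restricts the leading term of an expansion. It does not bound $|\Delta_h|$, which may oscillate.

**Remark.** For $1\le p\le2$, the distance $\|x-y\|_{L^p}^{p/2}$ satisfies (H) (Schoenberg, 1938). After a change of variable, part 1 therefore holds for the $L^p$ norm whenever $\int_0^1h^{p-1}dh/\omega(h)<\infty$. This excludes the order $h$ for $1<p\le2$.

The next result needs no geometric condition. For $\chi\in S$, put

$$\pi_h(t)=\int_{B(\chi,t)}F_x(h)\,\mu(dx),\qquad D=\log\Big(1+\frac{\pi_h(2R)}{\pi_h(R/2)}\Big).$$

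**Theorem 3.3**

1. *Let $\chi\in S$ and $0<h\le R$. There is a probability measure $m$ on $B(\chi,R)$, not depending on $r$, with $m(dx)\le F_x(h)\mu(dx)/\pi_h(R/2)$, such that*
$$\Big|\int\Delta_h\,dm\Big|\le16\,M\,D\,\frac{h^2}{R^2}$$
*whenever $|r-r(\chi)|\le M$ on $B(\chi,2R)$.*

2. *Suppose that $r$ is Lipschitz and that $\limsup_{h\to0}F_x(2h)/F_x(h)<\infty$ for $\mu$-almost every $x$. Then (3.3) holds with $\omega(h)=h$ for $\mu$-almost every $x$.*

By part 1, if $r$ is bounded on $B(\chi,2R)$, then (3.1) with $\omega(h)$ proportional to $h$ requires $D\ge c/h$ for some $c>0$. The probabilities $F_x(h)$ must then differ, between curves near $\chi$, by a factor exponential in $1/h$. Part 2 covers the fractal processes, for which $\tau_{0x}(s)=s^\gamma$.

### 3.3 Consequences for the bootstrap

**Corollary 3.4**

1. *Assume (R1), (R2), (R4), and either (R3) or (H). Then $\varphi'_\chi(0)=0$. In particular, (C1)–(C5) cannot hold together at any $\chi\in S$.*

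2. *Let $K$ satisfy (C5). Consider the set of $x\in S$ at which $\varphi_x(0)=0$, $\varphi'_x(0)$ exists and is non-zero, $\tau_{0x}$ exists and $M_{0x}>0$. This set is meagre in $S$ if (H) holds and $r$ is continuous. It has probability zero under the assumptions of Theorem 3.3, part 2.*

The second statement concerns the pointwise assumptions of Ferraty, Mas and Vieu (2007). The first shows that the hypotheses of Theorem 3.2 of FVV are never met. Under (H), removing (C3) does not help.

We do not claim that the conclusion of that theorem is false. The natural repair is to delete the clause $\varphi'_x(0)\ne0$, but this changes what the theorem says. Corollary 3.4 and the rest of (C2) then give $\varphi_\chi(s)=O(s^{1+\alpha})$. For every kernel satisfying (C5), it follows that

$$\frac{E[\{r(\mathcal X)-r(\chi)\}K(d(\mathcal X,\chi)/h)]}{E[K(d(\mathcal X,\chi)/h)]}=O(h^{1+\alpha}).$$

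Condition (C6) of FVV requires $h(nF_\chi(h))^{1/2}=O(1)$. The bias above is then negligible compared with the stochastic error $(nF_\chi(h))^{-1/2}$. Hence every bandwidth allowed by (C6) undersmooths, including the one that FVV call optimal.

## 4 Two examples

### 4.1 The supremum norm

Condition (H) cannot be dropped from Theorem 3.2.

**Proposition 4.1** *In $C[0,1]$ with the supremum norm, each of the following occurs for some compactly supported covariate, some continuous linear $r$ and some $\chi\in S$, uniformly for $x\in S$ near $\chi$ and small $h$:*

1. *$\Delta_h(x)\ge h/16$ and $F_x(h)\ge h\,2^{-2/h}$;*
2. *$\Delta_h(x)=h+O(h^2)$.*

In the first case $D=O(1/h)$, so the bound of Theorem 3.3 is attained up to a constant.

### 4.2 Exceptional curves in a Hilbert space

In Theorem 3.2, "meagre" cannot be replaced by "of probability zero". The example adapts the idea of Preiss's counterexample to the density theorem, as presented by Cérou and Guyader (2006).

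**Proposition 4.2** *For every $0<\epsilon<1$, there are a bounded covariate in a separable Hilbert space and a continuous linear $r$ such that $\Delta_h(x)/h\to1/\sqrt5$ on a set of probability $1-\epsilon$.*

## 5 Conclusions/Perspectives

With a Hilbertian semi-metric, infinite dimension does not produce a first-order bias on a neighbourhood, and (3.2) locates the threshold just above $h^2$. A theory of the bootstrap with a non-negligible bias therefore cannot rest on a locally uniform expansion with a non-zero term in $h$.

Two questions remain open. We do not know the threshold for the $L^p$ norms with $p\neq2$, beyond the sufficient condition in the Remark. Nor do we know whether the same integral test governs the bias of every kernel satisfying (C5).

## Appendix

**Proof of Proposition 3.1.** Conditions (R1) and (R3) follow at once from (C1) and (C3), and (R2) follows from (C2) by the mean value theorem. Since $(sK(s))'\le K(0)$,

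$$M_{0x}=\int_0^1(sK(s))'\{1-\tau_{0x}(s)\}\,ds\le K(0)\int_0^1\{1-\tau_{0x}(s)\}\,ds. \tag{A.1}$$

Moreover,

$$E[d(\mathcal X,x)\mid d(\mathcal X,x)\le h]=h\int_0^1\{1-\tau_{hx}(s)\}\,ds. \tag{A.2}$$

By (C4), $M_{0x}\ge M_{0\chi}/2>0$ near $\chi$, and $\tau_{hx}\to\tau_{0x}$ uniformly. This gives (R4). $\square$

The following notation is used for part 1 of each theorem and for the lemmas. Given $\chi\in S$ and $R>0$, let $\nu$ be the restriction of $\mu$ to $B(\chi,2R)$, and put

$$A=B(\chi,R/2),\qquad O=B(\chi,2R)\setminus B(\chi,R).$$

Double integrals are taken with respect to $\nu(dx)\nu(dy)$, and $s$ stands for $d(x,y)$, so that $s\le4R$. For $x\in S\cap B(\chi,R)$ and $h\le R$,

$$\int\{r(y)-r(x)\}1(s\le h)\,\nu(dy)=F_x(h)\Delta_h(x). \tag{A.3}$$

Under (H), we write $x$ for $\Phi(x)-\Phi(\chi)$ inside norms and inner products. Thus $\|x\|=d(x,\chi)$.

**Proof of Theorem 3.2, part 1.** Suppose that (3.1) holds. After reducing $R$, we have $|r-r(\chi)|\le M$ on $B(\chi,2R)$ for some $M>0$. Since $h^2/\omega(h)\le2\int_0^ht\,dt/\omega(t)\to0$, we may take $h_0\le R$ so small that

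$$h^2\le\frac{R^2}{24M}\,\omega(h),\qquad 0<h\le h_0. \tag{A.4}$$

For $\theta>0$, let $k=e^{-\theta\Omega}$ and $\tilde k$ be given by Lemma A.1 below. Let $\rho$ and $c$ be associated with $k$ by Lemma A.2. All limits in this argument are for $\theta\to\infty$. Put

$$N(h)=\iint\rho(x)1(s\le h)\le1,\qquad I=\int_0^{h_0}\omega(h)|k'(h)|N(h)\,dh,\qquad\delta=k(h_0).$$

Write $k(s)=\int_0^\infty1(s\le h)|k'(h)|\,dh$ and $\tilde k(s)=\int_0^\infty 1(s\le h)hk(h)\,dh$, and split these integrals at $h_0$. Lemma A.2, (A.3) and (3.1) give

$$2Mc\ge\iint\{r(y)-r(x)\}\rho(x)k(s)\ge I-2M\delta. \tag{A.5}$$

In the same way, (A.4) and Lemma A.1 give

$$\iint s^2\rho(x)k(s)\le\frac{R^2I}{24M}+16R^2\delta,\qquad\iint\rho(x)\tilde k(s)\le\frac{I+\delta}{\theta}. \tag{A.6}$$

We next bound $c$ from below. Fix $0<t\le h_0/2$. Since $\rho=1$ on $A$, we have $N(h)\ge F_\chi(t/2)^2>0$ for $h\ge t$. Therefore

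$$I\ge\theta\int_t^{2t}hk(h)N(h)\,dh\ge\theta t^2e^{-\theta\Omega(2t)}F_\chi(t/2)^2.$$

As $t$ is arbitrary and $\Omega(0^+)=0$, we obtain $\liminf\theta^{-1}\log I\ge0$. On the other hand, $\delta=e^{-\theta\Omega(h_0)}$ with $\Omega(h_0)>0$, so $\delta=o(I)$. By (A.5), for large $\theta$,

$$0<I\le3Mc,\qquad\delta=o(c),\qquad\log(1+\theta/c)=o(\theta). \tag{A.7}$$

Let $g=\rho+c/\theta$. Since $k\le1$ and $\tilde k\le1/\theta$, (A.6) and (A.7) show that, for large $\theta$,

$$\iint s^2g(x)k(s)\le\frac{R^2c}{4},\qquad\iint g(x)\tilde k(s)\le\frac{4Mc}{\theta}.$$

Now $2\langle x,y-x\rangle=\|y\|^2-\|x\|^2-s^2$. Applying Lemma A.2 to $f(x)=\|x\|^2$, we find

$$\iint\langle x,y-x\rangle g(x)k(s)\ge\frac12\Big(R^2c-\frac{R^2c}{4}-\frac{R^2c}{4}\Big)=\frac{R^2c}{4}.$$

Insert these bounds in Lemma A.4, evaluate its right-hand side by (A.9), and divide by $c$. For every $\lambda\ge0$,

$$\frac{\lambda R^2}{4}-\frac{8MR^2\lambda^2}{\theta}\le\frac12\log(1+\theta/c).$$

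For $\lambda=\theta/(64M)$, the left-hand side equals $R^2\theta/(512M)$. This contradicts (A.7), so (3.1) is impossible.

Now let $r$ be continuous. For integers $q\ge1$, put

$$E_q=\{x\in S:\Delta_h(x)\ge\omega(h)/q\text{ for all }h<1/q\}.$$

Suppose that $x_i\in E_q$ and $x_i\to x\in S$. By dominated convergence, $\Delta_h(x_i)\to\Delta_h(x)$ whenever $P(d(\mathcal X,x)=h)=0$, which excludes only countably many $h$. The map $h\mapsto\Delta_h(x)$ is right-continuous and $\omega$ is nondecreasing, so $x\in E_q$. Hence $E_q$ is closed in $S$. It has empty interior in $S$, by the first assertion applied to $\omega/q$. The first inequality in (3.3) holds outside $\bigcup_qE_q$, and the second follows on replacing $r$ by $-r$. $\square$

**Lemma A.1** *Assume (3.2) and let $h_0\le1$. There is a continuous, strictly increasing function $\Omega$ on $[0,\infty)$, of class $C^1$ on $(0,\infty)$ and with $\Omega(0)=0$, such that for every $\theta>0$ the kernel $k=e^{-\theta\Omega}$ has the following properties:*

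1. *$k(s)=E\,e^{-Us^2/2}$ for a finite random variable $U\ge2\theta$;*
2. *$\omega(h)|k'(h)|\ge\theta hk(h)$ for $0<h\le h_0$;*
3. *$\tilde k(s):=E[U^{-1}e^{-Us^2/2}]=\int_s^\infty hk(h)\,dh\le k(s)/(2\theta)$.*

**Proof.** Let $h_j=2^{-j}h_0$ and $p_j=2h_j^2/\omega(h_{j+1})$ for $j\ge0$. The integral of $h/\omega(h)$ over $[h_{j+2},h_{j+1}]$ is at least $3p_j/64$, so $\sum_jp_j<\infty$. Define

$$\Omega(s)=s^2+\sum_{j\ge0}p_j\big(1-e^{-s^2/h_j^2}\big).$$

Let $P_j$ be independent Poisson variables with means $\theta p_j$. Almost surely only finitely many are non-zero, and property 1 holds with $U=2\theta+2\sum_jP_j/h_j^2$.

For $h_{j+1}\le h\le h_j$, we have $\Omega'(h)\ge4h/\{e\,\omega(h_{j+1})\}\ge h/\omega(h)$, which is property 2. The identity in property 3 follows from Fubini's theorem, and the inequality from $\Omega'(h)\ge2h$. $\square$

**Lemma A.2** *Let $k\ge0$ be bounded and measurable. There are a measurable function $\rho:B(\chi,2R)\to[0,1]$, equal to 1 on $A$ and to 0 on $O$, and measures $\sigma_A,\sigma_O$ of the same mass $c\ge0$, carried by $A$ and $O$, such that*

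$$\iint\{f(y)-f(x)\}\{\rho(x)+\eta\}k(s)=\int f\,d\sigma_O-\int f\,d\sigma_A \tag{A.8}$$

*for all bounded measurable $f$ and all $\eta\ge0$. In particular, for $g=\rho+\eta$ with $\eta>0$,*

$$\iint\log\frac{g(x)}{g(y)}\;g(x)k(s)=c\log(1+1/\eta). \tag{A.9}$$

**Proof.** Start from $\rho_0=1_A$. Keep the values on $A\cup O$ fixed, and elsewhere put

$$\rho_{i+1}(x)=\frac{\int\rho_i(y)k(s)\,\nu(dy)}{\int k(s)\,\nu(dy)},$$

with $0/0=0$. The sequence increases to a limit $\rho\le1$. The function

$$\sigma(x)=\int\{\rho(x)-\rho(y)\}k(s)\,\nu(dy)$$

is nonnegative on $A$, nonpositive on $O$ and zero elsewhere. By symmetry, $\int\sigma\,d\nu=0$, and the left-hand side of (A.8) equals $-\int f\sigma\,d\nu$. Take for $\sigma_A$ and $\sigma_O$ the positive and negative parts of $\sigma\,d\nu$. The choice $f=-\log g$ gives (A.9). $\square$

**Lemma A.3** *Let $k\ge0$ and $\ell(x,y)$ be bounded, and let $g>0$ be bounded away from zero and infinity. If*

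$$\iint\sqrt{g(x)g(y)}\,e^{\ell(x,y)}k(s)\le\iint\sqrt{g(x)g(y)}\,k(s), \tag{A.10}$$

*then*

$$\iint\ell(x,y)g(x)k(s)\le\frac12\iint\log\frac{g(x)}{g(y)}\;g(x)k(s).$$

**Proof.** Apply $\log t\le t-1$ to $t=e^{\ell(x,y)}\sqrt{g(y)/g(x)}$, and integrate against $g(x)k(s)$. By (A.10) and symmetry,

$$\iint(t-1)g(x)k(s)\le\iint\Big\{\sqrt{g(x)g(y)}-\frac{g(x)+g(y)}2\Big\}k(s)\le0.\qquad\square$$

**Lemma A.4** *Assume (H). Let $k,\tilde k$ be as in Lemma A.1, and let $g>0$ be bounded away from zero and infinity. For every $\lambda\ge0$,*

$$\lambda\iint\langle x,y-x\rangle g(x)k(s)-2\lambda^2R^2\iint g(x)\tilde k(s)\le\frac12\iint\log\frac{g(x)}{g(y)}\;g(x)k(s).$$

**Proof.** Fix $u>0$, and for $a,b>0$ put

$$J(a,b)=\iint\sqrt{g(x)g(y)}\,\exp\{-u\|ax-by\|^2/2\}.$$

The Gaussian kernel is positive definite on a Hilbert space (Schoenberg, 1938). The Cauchy–Schwarz inequality therefore gives $J(a,1)^2\le J(a,a)J(1,1)$. For $a\ge1$ we also have $J(a,a)\le J(1,1)$, and hence $J(a,1)\le J(1,1)$.

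Take $a=1+\lambda/u$ and $\ell(x,y)=\lambda\langle x,y-x\rangle-\lambda^2\|x\|^2/(2u)$. Then

$$e^{\ell(x,y)}e^{-us^2/2}=\exp\{-u\|ax-y\|^2/2\},$$

so (A.10) holds for the kernel $e^{-us^2/2}$. Apply Lemma A.3, use $\|x\|\le2R$, and integrate in $u$ with respect to the law of $U$. $\square$

**Proof of Theorem 3.2, part 2.** The support will be a family of Cantor sets, indexed by $t$, which shrink as $t$ increases.

*Construction.* The assumptions imply that $\omega$ is locally Lipschitz, that $0\le\omega'(h)\le2\omega(h)/h$ almost everywhere, and that $\omega(h)\le\omega(1)h^{3/2}$. Since the integral diverges, the equation

$$\int_{a(y)}^1\frac{h\,dh}{\omega(h)}=y$$

defines a positive function $a$ on all of $[0,\infty)$, which decreases to zero. It satisfies $a'=-\omega(a)/a$. Consequently $\log a$ is concave and $\sqrt a$ is Lipschitz.

For $y\in\mathbb R$, put $\beta(y)=\{2\omega(a(|y|))\}^{1/2}$. On $[0,\infty)$, the function $\beta$ decreases, and

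$$\int_y^\infty\beta^2=a(y)^2,\qquad(\beta')^2\le\omega(1)^2\beta^2/a=-2\omega(1)^2a'.$$

Thus $\beta$ and $\beta'$ belong to $L^2(\mathbb R)$.

Define $0=y_0<y_1<\cdots$ by $a(3+y_j)=2^{-j}a(3)$. Let $(e_w)$ be an orthonormal basis of $\ell^2$ indexed by the finite binary words. For a binary sequence $\zeta=(\zeta_0,\zeta_1,\dots)$, let $w(\zeta,y)$ be the empty word if $y<0$, and $(\zeta_0,\dots,\zeta_j)$ if $y_j\le y<y_{j+1}$. In the Hilbert space $\mathbb R\oplus L^2(\mathbb R;\ell^2)$, set

$$x(t,\zeta)=\big(t,\ y\mapsto\beta(t+y)e_{w(\zeta,y)}\big).$$

Let $\mathcal X=x(T,Z)$, where $T$ is uniform on $[0,3]$ and $Z$ is an independent sequence of fair bits. The map $x(\cdot,\cdot)$ is continuous, so $S$ is the compact image of $[0,3]\times\{0,1\}^{\mathbb N}$. Let $r$ be the first coordinate.

*A formula for the bias.* Fix $x=x(t,\zeta)$ with $t\in[1,2]$. Below, $h$ is small, uniformly in $(t,\zeta)$, and $|v|\le3h$. If $\zeta'$ first differs from $\zeta$ at index $j$, then

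$$\|x(t+v,\zeta')-x\|^2=G(v)+\Gamma_j(v),$$

where

$$G(v)=v^2+\int_{\mathbb R}\{\beta(y+v)-\beta(y)\}^2dy,\qquad\Gamma_j(v)=2\int_{y_j}^\infty\beta(t+y)\beta(t+v+y)\,dy.$$

The function $G$ is even, and $|G''|\le C_0:=2+2\|\beta'\|_2^2$. The function $\Gamma_j$ decreases, and $\Gamma_j(0)=2a_j^2$ with $a_j=a(t+y_j)$. Concavity of $\log a$ gives $a_{j+1}\ge a_j/2$.

Let $I_j=\{v:G(v)+\Gamma_j(v)\le h^2\}\subset[-h,h]$, and let $|I_j|$ be its Lebesgue measure. Then

$$\Delta_h(x)=\frac{\sum_j2^{-j}\int_{I_j}v\,dv}{\sum_j2^{-j}|I_j|}. \tag{A.11}$$

If $v<0$ belongs to $I_j$, so does $-v$. Every term in the numerator is therefore nonnegative.

Let $j^*$ be the first index with $a_j\le h/2$. For small $h$ we have $j^*\ge1$, and hence $a_{j^*}>h/4$. Since $G(v)\le C_0v^2/2$, the set $I_{j^*}$ contains $[0,h/\sqrt{C_0}]$. It follows that

$$\sum_{j>j^*}2^{-j}|I_j|\le2\sqrt{C_0}\;2^{-j^*}|I_{j^*}|. \tag{A.12}$$

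*The terms with $j\le j^*$.* Define $y'<y''$ by $a(t+y')=h/4$ and $a(t+y'')=h/32$, so that $y_j<y'$. Because $\sqrt a$ is Lipschitz and $h=o(\sqrt h)$, we have $a(t+v+y')\ge h/8$ and $a(t+v+y'')\le h/16$. Therefore

$$
\begin{aligned}
-\Gamma_j'(v)&\ge2\beta(t+y'')\int_{y'}^{y''}|\beta'(t+v+y)|\,dy\\
&\ge4\sqrt{\omega(h/32)}\,\big\{\sqrt{\omega(h/8)}-\sqrt{\omega(h/16)}\big\}\ \ge\ c_1\omega(h),
\end{aligned}
$$

with $c_1=(1-2^{-3/4})/64$. The last step uses both monotonicity assumptions on $\omega$.

Put $v_0=c_1\omega(h)/C_0$, which is at most $h$ for small $h$. For $0\le z\le2h$, since $G'$ is odd,

$$
\begin{aligned}
G(v_0+z)-G(v_0-z)&=\int_0^{v_0}\{G'(v+z)-G'(v-z)\}\,dv\\
&\le2C_0v_0z\le\Gamma_j(v_0-z)-\Gamma_j(v_0+z).
\end{aligned}
$$

Thus $v_0-z\in I_j$ implies $v_0+z\in I_j$, and so $\int_{I_j}v\,dv\ge v_0|I_j|$.

Together with (A.11) and (A.12), this gives $\Delta_h(x)\ge v_0/(1+2\sqrt{C_0})$, which is a fixed positive multiple of $\omega(h)$. After multiplying $r$ by a constant, (3.1) holds with $\chi=x(3/2,\zeta)$ and $R=1/2$. $\square$

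**Proof of Theorem 3.3.** For part 1, apply Lemma A.2 to $k(s)=1(s\le h)$, and put

$$N=\int\rho(x)F_x(h)\,\nu(dx)\ge\pi_h(R/2),\qquad m(dx)=N^{-1}\rho(x)F_x(h)\,\nu(dx).$$

By (A.3) and (A.8), $|\int\Delta_h\,dm|\le2Mc/N$. It remains to bound $c/N$.

Let $g=\rho+N/\pi_h(2R)$, so that $\iint g(x)k(s)\le2N$, and take

$$\ell(x,y)=\lambda\{d(y,\chi)-d(x,\chi)\}-\lambda^2h^2/2.$$

Symmetrization in $(x,y)$ and the inequality $\cosh(\lambda h)\le e^{\lambda^2h^2/2}$ give (A.10). Lemma A.3, (A.8) and (A.9) then yield

$$\lambda cR/2-\lambda^2h^2N\le cD/2.$$

The choice $\lambda=2D/R$ gives $c/N\le8Dh^2/R^2$, as required.

For part 2, let $L$ be a Lipschitz constant of $r$. Suppose that $\liminf\Delta_h/h>0$ on a set of positive probability. Then, for some integer $q$, the set

$$E=\{x\in S:\Delta_h(x)\ge h/q\text{ and }F_x(2h)\le qF_x(h)\text{ for all }h<1/q\}$$

has positive probability. The Lebesgue density theorem holds for a finite Borel measure on a separable metric space if $\limsup_{h\to0}F_x(2h)/F_x(h)<\infty$ almost everywhere (Heinonen *et al.*, 2015, Section 3.4). We apply it to $S$, identifying points at distance zero, and choose a density point $\chi\in E$.

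Fix an integer $l\ge1$, put $R=2^lh$, and let $h\to0$. For $x\in E\cap B(\chi,R/2)$, we have $F_\chi(3R)\le F_x(4R)\le q^{l+2}F_x(h)$. For small $h$ we also have

$$\mu(E\cap B(\chi,R/2))\ge F_\chi(R/2)/2\ge F_\chi(2R)/(2q^2).$$

Hence $\pi_h(R/2)\ge F_\chi(2R)F_\chi(3R)/(2q^{l+4})$. Since $F_x(h)\le F_\chi(3R)$ on $B(\chi,2R)$, it follows that

$$D\le\log(1+2q^{l+4}),\qquad m(E^c)\le2q^{l+4}\,\frac{\mu(B(\chi,R)\setminus E)}{F_\chi(2R)}\to0.$$

As $|\Delta_h|\le Lh$, part 1 with $M=2LR$ gives in the limit

$$1/q\le32L\,2^{-l}\log(1+2q^{l+4}).$$

This is false for large $l$. The same argument applies to $-r$. $\square$

**Proof of Corollary 3.4.** Suppose that $\varphi'_\chi(0)>0$, changing the sign of $r$ if necessary. By (2.1), (R2) and (R4), we have $\Delta_h(x)\ge\kappa\varphi'_\chi(0)h/2$ for all $x\in S$ near $\chi$ and all small $h$. Under (H), this contradicts Theorem 3.2. Under (R3), for small fixed $R$, the ratio $\pi_h(2R)/\pi_h(R/2)$ is at most $C^2/F_\chi(R/2)$. Theorem 3.3 then gives $\int\Delta_h\,dm=O(h^2)$, again a contradiction. The assertion on (C1)–(C5) follows from Proposition 3.1.

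At a point of the set in part 2, (2.1), (A.1) and (A.2) give

$$\Delta_h(x)/h\to\varphi'_x(0)\int_0^1\{1-\tau_{0x}(s)\}\,ds\ne0.$$

Thus (3.3) fails at $x$ for $\omega(h)=h$, and the two theorems apply. $\square$

**Proof of Proposition 4.1.** Let $f_0,f_1,\dots$ be nonnegative continuous functions with disjoint supports and maximum one. For $\gamma\in\{1,2\}$ and signs $\zeta_j$, put

$$x(t,\zeta)=tf_0+(1-t)\sum_{j\ge1}j^{-1/\gamma}\zeta_jf_j.$$

Let $\mathcal X=x(T,Z)$, with $T$ uniform on $[0,1/2]$ and independent fair signs $Z_j$. Let $r$ be evaluation at a maximum point of $f_0$, so that $r(\mathcal X)=T$.

Fix $x=x(t,\zeta)$ with $t\in[1/8,3/8]$, and let $h\le1/8$. The curve $x(t+v,\zeta')$ lies in $B(x,h)$ if and only if $|v|\le h$ and $\zeta_j'=\zeta_j$ for all $j<z(v):=\{(2-2t-v)/h\}^\gamma$. With $p(v)=2^{1-\lceil z(v)\rceil}$, we obtain

$$F_x(h)=2\int_{-h}^hp(v)\,dv,\qquad\Delta_h(x)=\frac{\int_{-h}^hvp(v)\,dv}{\int_{-h}^hp(v)\,dv}.$$

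For $\gamma=1$, the function $p$ is nondecreasing, $p\ge2^{-2/h}$, and $p(-v)\le p(v-h)=p(v)/2$ for $v\ge h/2$. Hence

$$\int_{-h}^hvp(v)\,dv\ge\frac h4\int_{h/2}^hp(v)\,dv\ge\frac h{16}\int_{-h}^hp(v)\,dv,$$

which proves the first case. For $\gamma=2$, we have $2^{-z}\le p\le2^{1-z}$ and $2/h^2\le-z'\le4/h^2$. The mean of $h-v$ under the weight $p$ is therefore $O(h^2)$, which proves the second. $\square$

**Proof of Proposition 4.2.** Let $(e_w)$ be orthonormal vectors indexed by the finite binary words, and let $\zeta|i$ denote the first $i$ digits of $\zeta$. Put $b_l=1/(l+1)$ and $b_\infty=0$. For $1\le l\le\infty$, define

$$x(l,\zeta)=\tfrac12\sqrt{b_l}\;e_\emptyset+\sum_{i=1}^l\sqrt{b_{i-1}-b_i}\;e_{\zeta|i}.$$

Let $\mathcal X=x(L,Z)$, where $Z$ consists of fair bits and $L$ is independent of $Z$, with $P(L=\infty)=1-\epsilon$ and $P(L=l)=\epsilon/\{l(l+1)\}$. Take $r=\langle e_\emptyset,\cdot\rangle$.

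Fix $x=x(\infty,\zeta)$, and let $J\le L$ be the length of the common prefix of $\zeta$ and $Z|L$. Then

$$\|\mathcal X-x\|^2=2b_J-\tfrac34b_L\ge\tfrac54b_J.$$

Let $N$ be the least integer with $5b_N/4\le h^2$, so that $h^2<5/(4N)$ and $Nh^2\to5/4$. The event $\{\mathcal X\in B(x,h)\}$ implies $L\ge N$. It contains $\{J=L=N\}$, which has probability $\epsilon2^{-N}/\{N(N+1)\}$.

Fix $\eta>0$. If $\mathcal X\in B(x,h)$ and $L\ge(1+\eta)N$, then

$$\frac2{J+1}\le\frac5{4N}+\frac3{4(1+\eta)N}.$$

This forces $J+1\ge(1+\eta')N$ for some $\eta'>0$ depending only on $\eta$, an event of probability at most $2^{1-(1+\eta')N}$. Hence $L/N\to1$ in probability, conditionally on $\mathcal X\in B(x,h)$. On this event, $r(\mathcal X)/h=\sqrt{b_L}/(2h)$ is bounded by one and tends to $1/\sqrt5$ in conditional probability. Since $r(x)=0$, the result follows. $\square$
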